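# Nonlinear Symmetries, Linearizing Coordinates, and the Dimensions of Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks have symmetries that move their weights while preserving the output on a given input. Zhao, Ganev, Walters, Yu and Dehmamy constructed such a symmetry for the full general linear group of a hidden layer, using an explicit trigonometric matrix. We give a shorter proof of their theorem, with the same hypotheses and the same formula. One block factorization shows that the matrix is invertible. One substitution then turns the nonlinear action into left multiplication on the first layer, in coordinates where the output does not involve that layer. The substitution also handles deep networks and determines exactly when such an action exists for a batch. Finally, we give a short derivation of the generic orbit dimensions studied in the same paper, correcting two of the three formulas.

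## 1 Introduction

Many different weights of a neural network produce the same loss. Group actions explain part of this redundancy, since the orbit of a global minimum under a symmetry consists of global minima. The familiar actions are linear and require an equivariant activation. This leaves only a small group for ReLU and no continuous group for the sigmoid.

The main theorem of Zhao et al. (2023, Section 4) removes this restriction by letting the action depend on the input. If the activation never takes the value zero, the whole group $\mathrm{GL}_h$ acts on a network $U\sigma(Vx)$ with $h$ hidden units and preserves its output at $x$. The proof establishes a trigonometric summation identity and uses it to compute that a certain matrix is orthogonal. It then checks the two action axioms and the invariance of the output.

Our observation is that *this action is linear in suitable coordinates*. Express the second layer in a basis whose first vector is the hidden feature $\sigma(Vx)$. The output is then the first column of the new second layer, and the first layer can be moved freely. The paper provides:

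1. A **short proof** of the nonlinear symmetry theorem, including its version on the non-degenerate locus.
2. The **multi-layer action** and an **exact criterion for batches**, by the same substitution.
3. A short computation of **orbit dimensions** for the linear symmetries, valid at every parameter value.

Section 2 credits the ideas we use. Sections 3.1 and 3.2 contain the entire proof of the main theorem, and Section 3.3 states its extensions. Section 4 concerns linear symmetries. Proofs of the supplementary results are in the appendices.

## 2 Related Work

**Data-dependent symmetry.** Zhao et al. (2022) use data-dependent transformations of networks with bijective activations to accelerate optimization. Theorem 3.2, Proposition 3.3 and the Lipschitz bound below are due to Zhao et al. (2023). The survey of Zhao et al. (2025) restates the theorem, and the original proof is the only one we know.

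**Outputs as coordinates.** Nguyen (2019) builds paths of constant output by compensating in one layer for changes in another. The work closest to our method is Zhao et al. (2026, Corollary 4.6), which uses output coordinates to construct a smooth action for a batch of $k$ inputs. That action is by an additive group. It freezes the incoming weights of $k$ units and is defined where their feature matrix is invertible, so it does not give the global $\mathrm{GL}_h$-action. Our substitution is also an instance of a standard principle: an action twisted by a coboundary is conjugate to the untwisted action (see Zimmer, 1984, Chapter 4).

**Products of plane rotations.** Building orthogonal matrices from rotations in adjacent coordinate planes goes back to Euler and Hurwitz (see Diaconis and Forrester, 2017, Section 3.1). It is also the usual parametrization of unitary Hessenberg matrices (Gragg, 1986). Lemma 3.1 recognizes the matrix of Zhao et al. (2023) as one of these classical products.

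**Dimensions of orbits.** Computing the Lie algebra of a stabilizer is a standard method; for linear networks, see Pepin Lehalleur and Rimányi (2024, Remark 3.6). Grigsby et al. (2022) note that a generic rescaling orbit of a ReLU network has one dimension per hidden unit.

## 3 Nonlinear data-dependent symmetries

### 3.1 The parameter space and the matrices $R_z$

Fix $m,h,n\ge1$ and any function $\sigma:\mathbb R^h\to\mathbb R^h$. A two-layer network has weights $(U,V)\in\mathrm{Param}=\mathbb R^{m\times h}\times\mathbb R^{h\times n}$ and output $F_{(U,V)}(x)=U\sigma(Vx)$.

For angles $\alpha=(\alpha_1,\dots,\alpha_{h-1})$, put $c_i=\cos\alpha_i$, $s_i=\sin\alpha_i$ and $c_0=c_h=1$. Define an $h\times h$ matrix by

$$
R(\alpha)_{ij}=\begin{cases}c_{j-1}\,(s_j\cdots s_{i-1})\,c_i & j\le i,\\ -s_i & j=i+1,\\ 0 & j>i+1,\end{cases}\tag{1}
$$

where empty products equal $1$. For each nonzero $z\in\mathbb R^h$, fix spherical coordinates $z_i=r\,s_1\cdots s_{i-1}c_i$ and set $R_z=rR(\alpha)$. Here $r=|z|$, except that $r=z$ when $h=1$. Where the angles are not unique, any fixed choice will do.

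This is the matrix of Zhao et al. (2023, Appendix D.1); Appendix A.1 below compares it with the formula in their main text. Taking $j=1$ in (1) gives

$$R_ze_1=z.\tag{2}$$

**Lemma 3.1.** *The matrix $R(\alpha)$ is orthogonal. In particular, $R_z$ is invertible.*

*Proof.* For $h=1$ the matrix is $(1)$. For $h\ge2$, write $R(\alpha_2,\dots,\alpha_{h-1})=[\,u\ \ B\,]$, where $u$ is the first column. In block form, definition (1) reads

$$
R(\alpha)=\begin{bmatrix}c_1&-s_1&0\\ s_1u&c_1u&B\end{bmatrix}
=\begin{bmatrix}1&0&0\\0&u&B\end{bmatrix}
\begin{bmatrix}c_1&-s_1&0\\ s_1&c_1&0\\0&0&I_{h-2}\end{bmatrix}.
$$

The first factor is orthogonal by induction, and the second is a plane rotation. ∎

### 3.2 The nonlinear action

Case (a) below is the main theorem of Zhao et al. (2023). Case (b) is the extension in their Appendix D.2, which covers tanh and leaky ReLU.

**Theorem 3.2.** *Assume one of the following:*

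- *(a) $\sigma(z)\ne0$ for all $z$, and $D=\mathrm{Param}\times\mathbb R^n$;*
- *(b) $\sigma(z)\neq0$ for all $z\ne0$, and $D=\{(U,V,x):Vx\ne0\}$.*

*Then*

$$g\cdot(U,V,x)=\big(UR_{\sigma(Vx)}R_{\sigma(gVx)}^{-1},\ gV,\ x\big)\tag{3}$$

*defines an action of $\mathrm{GL}_h$ on $D$ that preserves $F_{(U,V)}(x)$.*

*Proof.* In both cases, $D$ places no condition on $U$, is stable under $V\mapsto gV$, and has $\sigma(Vx)\neq0$ at every point. By Lemma 3.1, the substitution

$$A=UR_{\sigma(Vx)}$$

is a bijection $(U,V,x)\mapsto(A,V,x)$ of $D$. In the new coordinates, (3) is

$$(A,V,x)\longmapsto(A,\ gV,\ x),\tag{4}$$

which is the action by left multiplication on $V$. By (2), the output is $U\sigma(Vx)=Ae_1$, and (4) does not change $A$. ∎

**Comparison with the original proof.** The original argument is elementary too, but has more steps, and its first two are only sketched.

| Step in Zhao et al. (2023, Appendix D) | Here |
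|---|---|
| Induction for a trigonometric summation identity | Not needed |
| Orthogonality computation using that identity | Induction on one block product |
| Verification of the unit and multiplication axioms | Inherited from $V\mapsto gV$ |
| Computation of the transformed output | The output is a column of the fixed matrix $A$ |

The proof of the theorem uses only that $R_z$ is invertible with first column $z$. Any rule for completing nonzero vectors to bases therefore gives a symmetry. Form (4) also identifies the orbits. Two matrices in $\mathbb R^{h\times n}$ are related by left multiplication by $\mathrm{GL}_h$ exactly when their kernels agree, so two points of $D$ share an orbit exactly when they have the same $A$, $\ker V$ and $x$.

### 3.3 Consequences of the substitution

**Lipschitz bounds.** By Lemma 3.1, $R_aR_b^{-1}$ is $|a|/|b|$ times an orthogonal matrix. Suppose $\sigma$ is $\eta$-Lipschitz. Multiplying the Lipschitz constants of the three layers of composition shows that the network transformed by (3) has Lipschitz constant at most

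$$\eta\,\|U\|\,\|V\|\,\|g\|\,\frac{|\sigma(Vx)|}{|\sigma(gVx)|}.$$

**Multiple layers.** Consider a network with widths $n_0,\dots,n_L$, pre-activations

$$Z_1=W_1x+b_1,\qquad Z_i=W_i\sigma_{i-1}(Z_{i-1})+b_i\quad(2\le i\le L),$$

and output $\sigma_L(Z_L)$.

**Proposition 3.3.** *Suppose $\sigma_i(z)\ne0$ whenever $z\ne0$ and $1\le i<L$. On the set of parameters and inputs where $Z_1,\dots,Z_{L-1}$ are all nonzero, the group $\mathrm{GL}_{n_1}\times\dots\times\mathrm{GL}_{n_{L-1}}$ acts by*

$$b_i\mapsto g_ib_i,\qquad W_1\mapsto g_1W_1,\qquad W_i\mapsto g_iW_iR_{\sigma_{i-1}(Z_{i-1})}R^{-1}_{\sigma_{i-1}(g_{i-1}Z_{i-1})}\quad(2\le i\le L),$$

*where $g_L=I$. This action fixes $x$ and the output.*

The substitution decouples the layers, so that each $g_i$ acts on one layer alone (Appendix A.2).

**Batches.** Fix $X\in\mathbb R^{n\times k}$ and write $H_V=\sigma(VX)$, with $\sigma$ applied to each column. Zhao et al. (2023, Appendix D.4) state, with the proof omitted, that an action exists on the full-rank locus when $k\le h$ and $\sigma$ preserves full rank. That is the case $\ker H_V=0$ of the following criterion.

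**Proposition 3.4.** *Let $G\subseteq\mathrm{GL}_h$ be a subgroup, and let $\Omega\subseteq\mathbb R^{h\times n}$ be stable under left multiplication by $G$. The following are equivalent:*

1. *Some action of $G$ on the set $\mathbb R^{m\times h}\times\Omega$ sends $V$ to $gV$ and preserves $UH_V$.*
2. *$\ker H_{gV}=\ker H_V$ for all $g\in G$ and $V\in\Omega$.*

Here row reduction supplies the matrix that plays the role of $R_z$ (Appendix A.3).

## 4 Orbits of linear symmetries

Zhao et al. (2023, Section 3.3) also tabulate generic orbit dimensions for three linear actions on $\mathrm{Param}$. The groups $\mathrm{GL}_h$ and $O(h)$ act by $(U,V)\mapsto(Ug^{-1},gV)$, for the identity and radial activations respectively. Positive diagonal matrices act by $(U,V)\mapsto(Ug^{-p},gV)$, for homogeneous activations of degree $p>0$.

**Theorem 4.1.** *Let $s=\operatorname{rank}[\,U^T\ \ V\,]$, and let $a$ be the number of indices $j$ for which column $j$ of $U$ or row $j$ of $V$ is nonzero. The orbit dimensions are as follows.*

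| Group | Dimension at $(U,V)$ | Generic dimension |
|---|---|---|
| $\mathrm{GL}_h$ | $h^2-(h-\operatorname{rank}U)(h-\operatorname{rank}V)$ | $h^2$ if $h\le\max(n,m)$, otherwise $h(n+m)-nm$ |
| Positive diagonal | $a$ | $h$ |
| $O(h)$ | $\binom h2-\binom{h-s}2$ | $\binom h2-\binom{\max(0,\,h-n-m)}2$ |

All three rows come from solving $UM=0$ and $MV=0$ in the relevant Lie algebra (Appendix B).

The first generic value agrees with the published table, as do the other two when $h\le\max(n,m)$. For wider layers, that table gives $\max(n,m)$ and $\binom h2-\binom{h-\max(n,m)}2$, which are incorrect in general. They are computed at a pair $(U,V)$ supported on only $\max(n,m)$ hidden units, and such a pair need not be generic for the two smaller groups.

**Example (Three hidden units).** Take $n=m=1$ and $h=3$. Generically, $U$ has no zero entry and $U^T,V$ are linearly independent. Only the identity rescaling fixes $U$. An orthogonal matrix fixing $(U,V)$ fixes a plane pointwise, so there are just two such matrices. Both orbits therefore have dimension $3$, whereas the published formulas give $1$ and $2$.

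## 5 Discussion

The nonlinear symmetry of Zhao et al. (2023) is left multiplication on the first layer, written in data-dependent coordinates. The hypothesis on $\sigma$ serves only to make those coordinates available along each orbit.

As in the original theorem, the actions of Section 3 are actions on sets. The action (3) is smooth for the sigmoid, but $R_z$ is not continuous in general (Appendix A.1). Likewise, Proposition 3.4 decides when a batch action exists, and leaves open when one can be chosen continuously.

## Appendix A. Nonlinear group actions

### A.1 Conventions for $R_z$

The main text of Zhao et al. (2023) writes the entries with $j\le i$ as $z_ic_{j-1}/(s_1\cdots s_{j-1})$, and replaces them by zero when $s_1\cdots s_{i-1}=0$. If $z_h\ne0$, every sine is nonzero and this agrees with our $R_z$. If $z_h=0$, that formula has a zero last row and cannot be inverted. The theorem must therefore be read with definition (1), which is also the one its original proof uses.

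Their Appendix D.1 describes $z\mapsto R_z$ as continuous. This is not part of the theorem and neither proof uses it. It fails for $h\ge3$, whichever angles are chosen. For $z=e_1+te_j$ with $j\ge2$ and $t\ne0$, the block form in Lemma 3.1 shows that the second column of $R_z$ is $\pm(e_j-te_1)$. The cases $j=2$ and $j=3$ have no common limit as $t\to0$.

On the half-space $z_h>0$, however, the angles

$$\alpha_i=\arccos\Big(z_i\big/\sqrt{z_i^2+\dots+z_h^2}\Big)\in(0,\pi)$$

are smooth. The sigmoid takes its values in this half-space, so with these angles its action is smooth.

### A.2 The multi-layer case

*Proof of Proposition 3.3.* Put $A_1=W_1$ and $A_i=W_iR_{\sigma_{i-1}(Z_{i-1})}$ for $i\ge2$. By (2),

$$Z_1=A_1x+b_1,\qquad Z_i=A_ie_1+b_i\quad(2\le i\le L).\tag{5}$$

Conversely, take any tuple $(A,b,x)$ for which the vectors $Z_1,\dots,Z_{L-1}$ defined by (5) are nonzero. Set $W_1=A_1$ and $W_i=A_iR^{-1}_{\sigma_{i-1}(Z_{i-1})}$ for $i\ge2$. Then $W_i\sigma_{i-1}(Z_{i-1})=A_ie_1$, so the vectors (5) are the pre-activations of this network. The substitution is thus a bijection onto the set of such tuples.

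On that set, let the group act by $(A_i,b_i)\mapsto(g_iA_i,g_ib_i)$, fixing $x$. By (5), each $Z_i$ becomes $g_iZ_i$. Hence the set is preserved, and $Z_L$ is fixed because $g_L=I$. Returning to the weights $W_i$ gives the stated formula. ∎

### A.3 The batch case

*Proof of Proposition 3.4.* Assume the first condition, and let $w\in\ker H_{gV}$. For every $U$ there is a $U'$ with $UH_V=U'H_{gV}$, so $UH_Vw=0$. Since $U$ is arbitrary, $H_Vw=0$. Applying the same argument to $g^{-1}$ and $gV$ gives the reverse inclusion.

Assume the second condition. For each $V\in\Omega$, fix a factorization $H_V=P_VE_V$ with $P_V\in\mathrm{GL}_h$ and $E_V$ in reduced row echelon form. The matrix $E_V$ is determined by the row space $(\ker H_V)^\perp$, so $E_{gV}=E_V$. The substitution $A=UP_V$ is a bijection of $\mathbb R^{m\times h}\times\Omega$, and turns the output into $AE_V$. The action $(A,V)\mapsto(A,gV)$ preserves it. ∎

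## Appendix B. Linear group actions

We use one standard fact. For a smooth action of a Lie group with Lie algebra $\mathfrak g$, the orbit of $\theta$ is an immersed submanifold whose dimension is the rank of the linear map $M\mapsto\frac{d}{dt}\big|_{t=0}\exp(tM)\cdot\theta$ on $\mathfrak g$ (Lee, 2013, Chapters 7 and 21).

*Proof of Theorem 4.1.* This linear map is $M\mapsto(-pUM,\,MV)$, with $p=1$ for $\mathrm{GL}_h$ and $O(h)$. The orbit therefore has dimension $\dim\mathfrak g-\dim K$, where

$$K=\{M\in\mathfrak g: UM=0,\ MV=0\}.$$

*All matrices.* The elements of $K$ are the linear maps $\mathbb R^h/\operatorname{im}V\to\ker U$. Hence $\dim K=(h-\operatorname{rank}V)(h-\operatorname{rank}U)$.

*Diagonal matrices.* The entry $M_{jj}$ is free if column $j$ of $U$ and row $j$ of $V$ both vanish, and is zero otherwise. Hence $\dim K=h-a$.

*Antisymmetric matrices.* Here $UM=0$ is equivalent to $MU^T=0$. Choose an orthonormal basis whose first $s$ vectors span the columns of $[\,U^T\ \ V\,]$. In this basis, $M\in K$ exactly when its first $s$ columns, and hence its first $s$ rows, vanish. The remaining antisymmetric block is free, so $\dim K=\binom{h-s}2$.

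On an open dense set of full measure, $U$, $V$ and $[\,U^T\ \ V\,]$ have maximal rank and $a=h$. Substituting these values gives the generic column. ∎
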